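\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\T{\top}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\diag{\operatorname{diag}}
\def\bu{\mathbf{u}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\x{\mathbf{x}}
\def\ve{\varepsilon}
\def\vt{\vartheta}

\title{The pooled Mahalanobis kernel for heritability estimation:\\ Exact efficiency when linkage disequilibrium is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear mixed models with the Mahalanobis kernel estimate heritability without assumptions on the location of causal variants. Ma and Dicker proved that the resulting estimator of total or partitioned heritability is asymptotically normal when genotypes are Gaussian and the linkage disequilibrium (LD) matrix is known. In this paper the LD matrix is unknown and arbitrary. We build the kernel from all genotyped individuals, only some of whom need be phenotyped, and add a second kernel for the SNPs outside the set of interest. We prove a central limit theorem with an explicit variance, and show that this variance is the exact local asymptotic minimax bound over all estimators. Known LD is a limiting case, in which the second kernel strictly improves the original estimator of partitioned heritability. In the proportional regime we also prove root-$n$ consistency without a genotype distribution or a trait model, under fourth-moment conditions on the cohort.
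\end{abstract}

\section{Introduction}

In genome-wide association studies, heritability is commonly estimated by fitting a linear mixed model (LMM) with a genetic relationship matrix (GRM). Ma and Dicker (2019) argued that the GRM should use the Mahalanobis inner product. They introduced the $C$-heritability $h_C^2$, the fraction of phenotypic variance explained by $k$ given linear combinations of $m$ single nucleotide polymorphisms (SNPs). It includes total and partitioned heritability. Their main result, Proposition 2, states that the Mahalanobis maximum likelihood estimator (MLE) from $n$ individuals is consistent and asymptotically normal for arbitrary fixed effects. It assumes Gaussian genotypes, a known LD matrix $\Sigma$, and $k/n\to\rho\in(0,\infty)\setminus\{1\}$.

They named two directions for further work: learning $\Sigma$ from individuals without phenotypes, and relaxing normality. A third question is whether anything is lost by discarding the other $m-k$ genotype coordinates. We address all three with one estimator, computed from $N\ge n$ genotypes.

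Proposition \ref{clt} gives its limit law with no restriction on $\Sigma$. The ratio $k/N$ may tend to one, so $\Sigma$ need not be consistently estimable, and $k/n$ may equal one or diverge. Proposition \ref{lam} shows that no estimator has smaller local asymptotic minimax risk, including the constant. Proposition \ref{free} gives root-$n$ consistency for deterministic genotypes and phenotypes, when the only randomness is the choice of whom to phenotype.

Section \ref{sec:lmm} defines the kernels and the estimator. Section \ref{sec:main} states the results, Section \ref{sec:num} evaluates the variance in examples, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\subsection{Related work}

The theorem of Ma and Dicker rests on Dicker and Erdogdu (2016), who used rotational invariance to couple fixed and random effects. Lemma \ref{rep} adapts their idea. Hu and Li (2022) extended the limit law to designs with independent symmetric sub-Gaussian entries, and Hu (2025) considers groups of covariates. This work, like that of Livne, Azriel and Goldberg (2022), takes the covariance as known.

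For unknown covariance, Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the limits of estimation. Cai and Guo (2020) use unlabeled data under sparsity. When $N=n>k$, residual-based estimators are available (Zheng et al., 2014; Hou et al., 2019). Decorrelating with an estimated covariance, possibly from supplementary records, appears in the estimating equation methods of Chen (2022) and Chen et al.\ (2022). Wang and Lin (2026) give consistency conditions and rates for data-dependent kernels. The random-effects model behind our first kernel is the $g$-prior of Zellner (1986). We know of no earlier determination of the efficient variance for general $N$, or for $C$-heritability with the remaining SNPs observed.

Our lower bound uses the triangular group, as Giri and Kiefer (1964) did for the $R^2$ test, together with Le Cam's theory (Le Cam and Yang, 2000). Lemma \ref{kern} uses standard Haar measure techniques (Pastur and Shcherbina, 2011). The proof of Proposition \ref{free} combines the random Cholesky recursion (Chen, Epperly, Tropp and Webber, 2025) with the method of characteristics for resolvents (von Soosten and Warzel, 2019).

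\section{LMMs with pooled kernels}\label{sec:lmm}

\subsection{The model}

Except in Section \ref{sec:free}, we observe $Z=(\z_1,\dots,\z_N)^\T$ and $\y=(y_1,\dots,y_n)^\T$, where
\begin{equation}\label{model}
y_i=\z_i^\T\bu+e_i,\qquad \z_i\sim\N(0,\Sigma),\qquad e_i\sim\N(0,\sigma^2),
\end{equation}
and all $\z_i,e_i$ are independent. The effects $\bu\in\R^m$, the variance $\sigma^2$ and the positive definite matrix $\Sigma$ are unknown. For a given $m\times k$ matrix $C$ of rank $k<N$,
\[
h_C^2=\frac{\bu^\T\Sigma C(C^\T\Sigma C)^{-1}C^\T\Sigma\bu}{\bu^\T\Sigma\bu+\sigma^2}.
\]
Write $\tau_1=h_C^2$ and $\tau_2=h^2-h_C^2$, where $h^2=h_I^2$ is the total heritability. Fix $\ve>0$. The parameter set $\mathcal P$ consists of all $(\Sigma,\bu,\sigma^2)$ with
\begin{equation}\label{par}
\tau_1\ge\ve,\qquad \tau_1+\tau_2\le1-\ve,\qquad \tau_2\ge\ve\ \text{ if } m>k.
\end{equation}

\subsection{From projections to GRMs}

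Let $P_1$ and $P_1+P_2$ be the orthogonal projections of $\R^N$ onto the column spaces of $ZC$ and $Z$, and let $P_3=I-P_1-P_2$. With $\bar m=\min(m,N)$, the ranks of $P_1,P_2,P_3$ are $k_1=k$, $k_2=\bar m-k$ and $k_3=N-\bar m$. Put $D_0=N$, $D_1=N-k$, $D_2=k_3$ and $f=n/N$. Let $[B]$ be the submatrix of $B$ indexed by the phenotyped individuals. The pooled GRMs are
\[
K_1=\frac Nk[P_1],\qquad K_2=[P_1]+\frac{D_1}{k_2}[P_2].
\]
Thus $K_1$ is the Mahalanobis GRM of $C^\T\z$ with $\Sigma$ replaced by $Z^\T Z/N$. Set $A_0=I$, $q_0=n$ and, for $a=1,2$,
\[
A_a=K_a-I,\qquad q_a=f^2\,\frac{D_{a-1}D_a}{k_a},\qquad \nu_a=\frac1{k_a}-\frac1{D_{a-1}}.
\]
If $m=k$, take $A_2=0$ and $q_2=\nu_2=0$. Blocks of rank zero are omitted throughout.

We write $N=\infty$ for known $\Sigma$, and define all quantities by their limits as $N\to\infty$. Then $K_1=W_CW_C^\T/k$ and $K_2=W_{C^\perp}W_{C^\perp}^\T/(m-k)$. Here $W_C$ contains the whitened variables $C^\T\z_i$, and $W_{C^\perp}$ their whitened complement, as in Ma and Dicker (2019).

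\subsection{Estimating $h_C^2$}

We use $r=2$ kernels if $q_2\ge\sqrt{q_1}$, and $r=1$ otherwise. Let $V_\vt=\sum_{a=0}^r\vt_aA_a$, so that $\vt_0$ is the total variance. Let $\hat\vt$ minimize
\[
\mathcal L(\vt)=\log\det V_\vt+\y^\T V_\vt^{-1}\y
\quad\text{over}\quad
\Theta=\Big\{\vt_0>0,\ \vt_a\ge0,\ \sum_{a=1}^r\vt_a\le(1-\ve/2)\vt_0\Big\}.
\]
The estimator is $\hat h_C^2=\hat\vt_1/\hat\vt_0$. It is scale invariant, so in studying it we take $\Var(y_i)=1$. We write $\theta=(1,\tau_1,\dots,\tau_r)$ and $V=V_\theta$.

Note that $V_\vt=[W_\vt]$, where $W_\vt=\sum_aw_aP_a$ and, with $\vt_2=0$ when $r=1$,
\begin{equation}\label{w}
w_1=\vt_0-\vt_1+\vt_1N/k,\qquad w_2=w_3+\vt_2D_1/k_2,\qquad w_3=\vt_0-\vt_1-\vt_2.
\end{equation}

\section{Fixed-effects models and $C$-heritability}\label{sec:main}

\subsection{Fixed- vs.\ random-effects models}

Choose $C'$ so that $(C,C')$ is invertible. Write $Z(C,C')=XT$, where $X$ has independent $\N(0,1)$ entries and $T$ is upper triangular with positive diagonal. Then $Z\bu=Xb$ for some $b\in\R^m$. The triple $(T,b,\sigma^2)$ reparametrizes the model, and
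\[
h_C^2=\sum_{j\le k}b_j^2\Big/\big(\|b\|^2+\sigma^2\big).
\]
The first lemma says that fixed effects differ from the LMM only through scalar factors.

\begin{lemma}\label{rep}
Suppose $m<N$ and $\Var(y_i)=1$. Let $Q_a$ contain the phenotyped rows of an orthonormal basis of the range of $P_a$. Given $(P_1,P_2)$, the vector $\y$ is distributed as $\y_0+\rho_1\y_1+\rho_2\y_2$, where
\[
\y_0\sim\N(0,\sigma^2I+\tau_2[P_1]),\qquad
\y_a=\sqrt{\tau_aD_{a-1}/k_a}\;Q_a\zeta_a,\qquad
\rho_a^2=\frac{\chi^2_{D_{a-1}}/D_{a-1}}{\|\zeta_a\|^2/k_a}.
\]
Here $\zeta_a\sim\N(0,I_{k_a})$, and $\y_0$, the $\zeta_a$ and the chi-squared variables are independent.
\end{lemma}

Conversely, the LMM arises by mixing over fixed effects. Write $X=QR$ for the Gram--Schmidt decomposition, with $Q$ of size $N\times\bar m$, and put $d_j=N-j+1$. Let the $\xi_j$ be independent, with $\xi_j$ one coordinate of a uniform point on the sphere of radius $\sqrt{d_j}$ in $\R^{d_j}$. Given $c_1,\dots,c_{\bar m}>0$, set $b_j=0$ for $j>\bar m$ and, for $j=\bar m,\dots,1$,
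\begin{equation}\label{stick}
L_{j+1}=\sum_{l>j}b_l^2,\qquad U_j=c_j-L_{j+1},\qquad b_j=\xi_j\sqrt{\max(U_j,0)/d_j}.
\end{equation}

\begin{lemma}\label{mix}
Under the prior \eqref{stick}, $Rb$ is independent of $Q$. Its law is within $\Pr(\min_jU_j<0)$ of $\N(0,\diag(c_j))$ in total variation.
\end{lemma}

\subsection{The limit law}

We let $n\to\infty$ with $n\le N\le\infty$ and assume
\begin{equation}\label{dim}
k\ge\ve n,\qquad \text{either $m=k$ throughout or $m-k\ge\ve n$ throughout},\qquad q_1=n^2\Big(\frac1k-\frac1N\Big)\to\infty.
\end{equation}
With $w_a$ evaluated at $\theta$, let $\omega>0$ solve
\begin{equation}\label{omega}
\sum_a\frac{k_a}{N}\,\frac{w_a}{fw_a+(1-f)\omega}=1.
\end{equation}
For $f<1$ the solution is unique, and lies in $[w_3,1]$ by monotonicity and Jensen's inequality. For $f=1$ its value plays no role. Define $\alpha=f(1-\tau_1)+(1-f)\omega$ and
\begin{equation}\label{v}
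v_n=\frac{2\alpha^2}{q_1}+\frac{4\tau_1(1-\tau_1)\alpha-2(1-f)\tau_1^2\omega^2}{n}.
\end{equation}

\begin{prop}\label{clt}
Assume \eqref{model} and \eqref{dim}. Uniformly over $\mathcal P$, we have $v_n\asymp1/q_1$ and
\[
\frac{\hat h_C^2-h_C^2}{\sqrt{v_n}}\overset{\mathcal D}{\longrightarrow}\N(0,1).
\]
The same holds when $v_n$ is evaluated at the estimates $\hat\vt_a/\hat\vt_0$.
\end{prop}

Applied to the data $(\y,ZC)$, the proposition also covers the one-kernel estimator for every $m$. With $N=\infty$ and $k/n\to\rho\ne1$, this is the setting of Ma and Dicker. Their unconstrained MLE is consistent there, so it equals the one-kernel estimator with probability tending to one. The variance printed in their Proposition 2 depends on the scale of $\y$, and should be replaced by \eqref{v}.

\subsection{Efficiency}

\begin{prop}\label{lam}
Assume \eqref{model} and \eqref{dim}. Fix $(\tau_1^0,\tau_2^0)$ satisfying \eqref{par} strictly, with $\tau_2^0=0$ if $m=k$. For $\delta>0$, let $\mathcal P_\delta$ be the part of $\mathcal P$ on which $\max_a|\tau_a-\tau_a^0|\le\delta$. Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then
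\[
\lim_{n\to\infty}\ \inf_{\check h}\ \sup_{\mathcal P_\delta}\ \E\,\ell\Big(\frac{\check h-h_C^2}{\sqrt{v_n}}\Big)=\E\,\ell(\zeta),\qquad\zeta\sim\N(0,1),
\]
where the infimum is over all estimators based on $(\y,Z)$. The estimator $\hat h_C^2$ attains the limit.
\end{prop}

For known LD and $\rho=k/n$, equations \eqref{omega} and \eqref{v} become
\begin{equation}\label{known}
\frac{w_3}{\omega}+\sum_{a=1}^r\frac{\tau_a}{n\tau_a/k_a+\omega}=1,\qquad
nv_n=2(\rho-\tau_1^2)\omega^2+4\tau_1(1-\tau_1)\omega.
\end{equation}
Let $\omega_r$ be the solution with $r$ kernels. The first equation gives $\omega_2<\omega_1\le1-\tau_1+\rho\omega_1$. The last inequality makes the derivative of $v_n$ in $\omega$ positive at $\omega_1$. That derivative is linear and positive at zero, so $v_n$ increases on $[0,\omega_1]$. Hence the original estimator of partitioned heritability is strictly inefficient whenever $k\asymp m-k\asymp n$.

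\subsection{Non-Gaussian genotypes}\label{sec:free}

Now drop \eqref{model}. Let $Z$ be any $N\times m$ matrix of rank $m$. Let $Y\in\R^N$ be any vector of phenotypes, scaled so that $\|Y\|^2=N$, and let $\y$ be its restriction to a uniformly random set of $n$ individuals. The adjusted coefficients of determination of the full cohort are
\[
\tau_1^*=1-\|(I-P_1)Y\|^2/D_1,\qquad \tau_1^*+\tau_2^*=1-\|P_3Y\|^2/D_2.
\]
Relatedness and unequal leverage are measured by the observable quantity
\[
\Psi=\sum_a\Big\{\sum_{i\ne j}(P_a)_{ij}^4+\sum_i\big((P_a)_{ii}-k_a/N\big)^2\Big\}.
\]

\begin{prop}\label{free}
Suppose that $\ve\le f\le1-\ve$, that $k_1,k_3\ge\ve N$, and that $k_2=0$ or $k_2\ge\ve N$. Suppose that $(\tau_1^*,\tau_2^*)$ satisfies \eqref{par}, that $\Psi=O(1)$, and that $\sum_a\|P_aY\|_4^4=O(N)$. Then $\hat h_C^2=\tau_1^*+O_P(n^{-1/2})$.
\end{prop}

\begin{cor}\label{iid}
Keep these dimension conditions, and assume \eqref{par} with $2\ve$ in place of $\ve$. Let the individuals be i.i.d.\ with $\Var(y_i)=1$, and replace normality in \eqref{model} by the following conditions.
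\begin{itemize}
\item[(i)] The vector $\x_i=\Sigma^{-1/2}\z_i$ is centered and isotropic, and $\Var(\x_i^\T B\x_i)=O(\|B\|_F^2)$ uniformly in $B$.
\item[(ii)] The errors are centered and independent of the genotypes, and $\E e_i^4=O(1)$.
\item[(iii)] The residual from the population linear regression of $y_i$ on $C^\T\z_i$ is independent of $C^\T\z_i$.
\end{itemize}
Then $\hat h_C^2=h_C^2+O_P(n^{-1/2})$.
\end{cor}

Condition (i) holds for discrete genotypes in independent LD blocks of bounded length, if the whitened coordinates have bounded fourth moments. Condition (iii) is automatic for total heritability, and also holds when $C$ selects whole independent blocks.

\section{Numerical examples}\label{sec:num}

The following numbers are evaluations of \eqref{v}. For total heritability with $m=k=n$ and $h^2=1/2$, the value of $nv_n$ is $2.36$ when $N=2n$, $1.94$ when $N=5n$, and $1.79$ when LD is known. One unphenotyped individual per phenotype therefore brings the standard error within about $15\%$ of its known-LD value.

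For partitioned heritability, take known LD, $k=0.1n$, $m=0.5n$, $h_C^2=0.05$ and $h^2=0.8$. Then \eqref{known} gives $nv_n=0.375$ for the original estimator and $nv_n=0.085$ with two kernels.

\section{Discussion}\label{sec:disc}

Pooling preserves the link between fixed and random effects, and \eqref{v} gives the exact cost of not knowing LD. The limit law and the efficiency bound are proved only for Gaussian data. Outside that model we obtain a rate in the proportional regime, but no limit law. The method requires $N>k$. When $k\ge N$ the kernel $K_1$ is the identity, and other approaches that use structure in $\Sigma$ are needed.

\appendix
\section*{Appendix}

The matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We argue along arbitrary parameter sequences, which gives uniformity. By \eqref{dim}, $q_a=O(n)$ and $\nu_a=O(1/n)$. The rule for $r$ is used only through two facts: $q_2\to\infty$ when $r=2$, and $q_2=o(q_1)$ when $r=1$.

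\medskip\noindent{\bf Proof of Lemma \ref{rep}.}
Split $X=(X_1,X_2)$ and $b=(b^{(1)},b^{(2)})$ after coordinate $k$. By rotational invariance, given $P_1$, the vector $X_1b^{(1)}$ is spherically symmetric in the range of $P_1$, with squared length $\tau_1\chi_N^2$.

Given $X_1$, the matrices $P_1X_2$ and $(I-P_1)X_2$ are independent, and $P_1X_2b^{(2)}\sim\N(0,\tau_2P_1)$. The second matrix is standard Gaussian on a space of dimension $D_1$, and its column space is the range of $P_2$. Hence, given also $P_2$, the vector $(I-P_1)X_2b^{(2)}$ is spherically symmetric in that range, with squared length $\tau_2\chi^2_{D_1}$. These laws depend on $X_1$ only through $P_1$. Represent the two uniform directions as $\zeta_a/\|\zeta_a\|$.

For $N=\infty$, rotate the columns of $W_C$ and $W_{C^\perp}$ instead. This gives the same representation conditionally on $(K_1,K_2)$, with $[P_1]=0$, $\chi^2_\infty/\infty=1$ and $\y_a\sim\N(0,\tau_aK_a)$. \hfill$\Box$

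\medskip\noindent{\bf Proof of Lemma \ref{mix}.}
By Bartlett's decomposition, $R$ is independent of $Q$ and has independent entries $R_{jj}\sim\chi_{d_j}$ and $R_{jl}\sim\N(0,1)$ for $l>j$. Also $R_{jj}\xi_j/\sqrt{d_j}\sim\N(0,1)$. Condition on the $\xi_l$ and the rows $l$ of $R$ with $l>j$. Then $(Rb)_j$ is centered Gaussian with variance $\max(U_j,0)+L_{j+1}$, which is $c_j$ if $U_j\ge0$. Rescaling each coordinate to conditional variance $c_j$ gives the required coupling. \hfill$\Box$

\medskip
The next lemma computes the LMM information matrix $J_{ab}=\frac12\tr(V^{-1}A_aV^{-1}A_b)$, $0\le a,b\le r$. Let $\gamma$ consist of the first $r+1$ entries of $(-\tau_1,1,0)$, and put
\[
p=\tau_1+(1-\tau_1)k/N,\qquad\beta_1=\tau_1(1-\tau_1),\qquad\beta_2=-\tau_2p.
\]

\begin{lemma}\label{kern}
Under \eqref{model} and \eqref{dim}, $\|A_a\|=O_P(1)$ and $\|A_a\|_F^2=O_P(q_a)$ for $a\le2$. For $a,b\le r$,
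\[
\tr(A_aA_b)=q_a1_{a=b}+o_P(\sqrt{q_aq_b}),\qquad J_{ab}=\bar J_{ab}+o_P(\sqrt{q_aq_b}).
\]
Here $\bar J$ is deterministic, the eigenvalues of $(\bar J_{ab}/\sqrt{q_aq_b})$ are bounded away from $0$ and $\infty$, and
\begin{equation}\label{vplus}
v_n^+:=\gamma^\T\bar J^{-1}\gamma=v_n+2\sum_{a=1}^r\beta_a^2\nu_a+o(1/q_1).
\end{equation}
Moreover, $q_1v_n$ is uniformly Lipschitz in $(\tau_1,\dots,\tau_r)$ near the set \eqref{par}.
\end{lemma}

\noindent{\bf Proof.}
For fixed $n$, the kernels converge almost surely as $N\to\infty$. The case $N=\infty$ therefore follows by taking $N$ finite and sufficiently large.

\emph{Concentration.} By invariance we may take the $P_a$ to be fixed coordinate projections and $[B]=H^\T BH$, where $H$ consists of $n$ columns of a Haar matrix in $SO(N)$. Then $A_a=H^\T\Lambda_aH$, where
\[
\Lambda_0=I,\qquad\Lambda_1=(D_1/k)P_1-P_2-P_3,\qquad\Lambda_2=(D_2/k_2)P_2-P_3.
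\]
These matrices are orthogonal in the trace inner product. Hence $\E\tr A_a=0$ for $a\ge1$, and the Haar fourth-moment formula gives
\[
\E\tr(A_aA_b)=\frac{n^2+n-2f}{(N-1)(N+2)}\tr(\Lambda_a\Lambda_b)=(1+o(1))q_a1_{a=b}\qquad(a,b\ge1).
\]
The standard net bound shows that $\|P_aH\|$ is $O(\sqrt{(k_a+n)/N})$ in every $L^j$. Either $\Lambda_2=0$ or $k_2\ge\ve n$. Thus, in every $L^j$, $\|A_a\|=O(1)$ and $\|\Lambda_aH\|=O(\sqrt{N/n})$. Also $V\succeq\ve I$.

The Poincar\'e inequality on $SO(N)$ states that $\Var F\lesssim N^{-1}\E\|\nabla_HF\|_F^2$. The gradients of $\tr(A_aA_b)$ and $J_{ab}$ have norm $O(\sqrt N)$ in $L^2$, so both have variance $O(1)$. It remains to show that $\E J=\bar J+O(1)$ and to evaluate $\bar J$. The eigenvalue bounds then follow from the bounds on $V$. If $r=1$, replace $Z$ by $ZC$, so that $k_2=\tau_2=0$.

\emph{The mean.} For $\vt$ near $\theta$, put
\[
G=HV_\vt^{-1}H^\T,\qquad K^{(a)}=(N/k_a)[P_a],\qquad x_a=\tr(V_\vt^{-1}K^{(a)})/n,\qquad\bar x_a=\E x_a.
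\]
The variable $\tr K^{(a)}/n$ is an average of terms $NH_{ij}^2$, so it has mean one and bounded moments. It follows that $\bar x_a\asymp1$, with bounded $\vt$-derivatives. Moreover,
\[
\|\nabla_Hx_a\|_F\lesssim\frac{N}{nk_a}\|P_aH\|_F+\|W_\vt H\|\,\frac{\tr K^{(a)}}n,
\]
which is $O(\sqrt{N/n})$ in $L^2$. Hence $\Var x_a=O(1/n)$. The same argument applies to the $\vt$-derivatives of $x_a$.

The mean of $\log\det(H^\T W_\vt H)$ is unchanged when $W_\vt$ is rotated in a coordinate plane $(i,j)$. Differentiating twice in the angle gives, for $i$ in block $a$ and $j$ in block $b\ne a$,
\[
\E(G_{ii}-G_{jj})=(w_b-w_a)\,\E(G_{ii}G_{jj}+G_{ij}^2).
\]
Averaging over $i$ and $j$ yields
\[
\bar x_a-\bar x_b=f(w_b-w_a)\big\{\E x_ax_b+n^{-2}\E\tr(V_\vt^{-1}K^{(a)}V_\vt^{-1}K^{(b)})\big\}.
\]
One of $K^{(a)},K^{(b)}$ has operator norm with bounded moments. The braces therefore equal $\bar x_a\bar x_b+O(1/n)$. This error bound, and those that follow, also hold after one differentiation in $\vt$.

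The numbers $fw_a$ and their derivatives are bounded, so $1/\bar x_a=fw_a+\mu'+O(1/n)$ for a common $\mu'$. Since $\tr(W_\vt G)=n$, the function
\[
F(\mu)=\sum_a\frac{k_aw_a/N}{fw_a+\mu}
\]
satisfies $F(\mu')=1+O(1/n)$. Near $\mu'$ its denominators are of order one and $F'\asymp-1$. Thus $\mu'=\mu+O(1/n)$, where $\mu=(1-f)\omega$ is the exact root. Implicit differentiation gives the same approximation for the gradients, and shows that $\nabla\mu$ is bounded. As $\nabla\{(1-f)\omega^2\}=2\omega\nabla\mu$, the Lipschitz claim follows.

With $\lambda=\mu/f$, we have shown that
\[
\E\tr(P_aG)=\frac{k_a}{w_a+\lambda}+O(k_a/N),\qquad\sum_a\frac{k_aw_a}{w_a+\lambda}=n.
\]
Now $2J_{ab}=-\partial_{\vt_b}\tr(G\Lambda_a)$ and $\tr|\Lambda_a|\le2N$. Hence $\E J=\bar J+O(1)$, where $\bar J$ is obtained by differentiating the leading terms. Use $(w_a)$ as coordinates and put $\pi_a=k_a/(w_a+\lambda)^2$. Then
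\[
2\bar J=\diag(\pi)+\frac{\lambda\,\pi\pi^\T}{\sum_a\pi_aw_a},\qquad
\tfrac12\bar J^{-1}=\diag(1/\pi_a)-\frac{\lambda^2}{N-n}\mathbf1\mathbf1^\T,
\]
where the last term is zero if $N=n$.

\emph{Evaluation.} By \eqref{w},
\[
\gamma^\T\vt=(1-\tau_1)kw_1/N-(p/D_1)\sum_{a\ge2}k_aw_a,
\]
and the coefficients of the $w_a$ sum to $-\tau_1$. Put $x=1-\tau_1+\lambda=\alpha/f$. At $\theta$ we have $w_1+\lambda=x+\tau_1N/k$ and $\sum_{a\ge2}k_a(w_a+\lambda)^2=D_1x^2+\tau_2^2D_1^2\nu_2$. Therefore
\begin{align*}
\frac{v_n^+}2-\sum_a\beta_a^2\nu_a
&=(1-\tau_1)^2\Big(\frac{kx^2}{N^2}+\frac{2\tau_1x+\tau_1^2}{N}\Big)+\frac{p^2x^2}{D_1}-\frac{\tau_1^2\lambda^2}{N-n}\\
&=\frac{kx^2}{ND_1}+\frac{2\tau_1(1-\tau_1)x+\tau_1^2\lambda^2}{N}-\frac{\tau_1^2\lambda^2}{N-n}=\frac{v_n}2.
\end{align*}
\hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{clt}.}
If $r=1$, replace $Z$ by $ZC$. Condition on the kernels and use Lemma \ref{rep}. The vector $\y^\circ=\sum_{a=0}^r\y_a$ is $\N(0,V)$. For $a\ge1$, the covariance of $\y_a$ is $\tau_aB_a$, where $B_1=K_1$ and $B_2=K_2-(k/N)K_1$.

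For a kernel-measurable matrix $M$, let $\Xi(M)=\y^\T M\y-\tr(MV)$. Each form $\y_a^\T M\y_b$ has conditional standard deviation $O_P(\|M\|_F)$, and $\rho_a-1=O_P(n^{-1/2})$. Hence
\begin{equation}\label{xi}
\Xi(M)=\y^{\circ\T}M\y^\circ-\tr(MV)+\sum_{a=1}^r(\rho_a^2-1)\tau_a\tr(MB_a)+O_P(n^{-1/2}\|M\|_F).
\end{equation}
In particular $\Xi(M)=O_P(\|M\|_F)$. This bound extends to the supremum over a smooth family $M(\vt)$ on a fixed convex body of dimension at most three, if $\|M\|_F$ is replaced by the largest Frobenius norm of the derivatives of order at most two. To see this, apply the Sobolev embedding $H^2\subset C^0$ to each centered Gaussian form.

Profiling out $\vt_0$ shows that $\log\hat\vt_0=O_P(1)$, so we may restrict attention to a compact part of $\Theta$. There
\begin{equation}\label{basic}
\mathcal L(\vt)-\mathcal L(\theta)=\big\{\tr(V_\vt^{-1}V)-n-\log\det(V_\vt^{-1}V)\big\}+\Xi(V_\vt^{-1}-V^{-1}).
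\end{equation}
With probability arbitrarily close to one, the braces are at least $c\|V_\vt-V\|_F^2\ge c'\sum_aq_a(\vt_a-\theta_a)^2$. The last term is
\[
-\sum_a(\vt_a-\theta_a)\,\Xi(V_\vt^{-1}A_aV^{-1})=O_P(1)\sum_a\sqrt{q_a}\,|\vt_a-\theta_a|,
\]
uniformly in $\vt$. Thus $\hat\vt_a-\theta_a=O_P(q_a^{-1/2})$, and $\hat\vt$ is interior with probability tending to one.

With $\hat V=V_{\hat\vt}$, the score equations are
\[
\sum_b\tr(\hat V^{-1}A_a\hat V^{-1}A_b)(\hat\vt_b-\theta_b)=\Xi(\hat V^{-1}A_a\hat V^{-1}).
\]
Replacing $\hat V$ by $V$ changes either side by $o_P(\sqrt{q_a})$. On the right this follows from the uniform bound applied to first derivatives. Consequently
\[
\hat h_C^2-\tau_1=\Xi(M)+o_P(q_1^{-1/2}),\qquad M=\tfrac12\sum_a(J^{-1}\gamma)_aV^{-1}A_aV^{-1}.
\]
We have $\tr(MA_a)=\gamma_a$, so $\tau_a\tr(MB_a)=\beta_a$. Also $2\tr\{(MV)^2\}=\gamma^\T J^{-1}\gamma=(1+o_P(1))v_n^+$, where $v_n^+\asymp1/q_1$. Since $(J^{-1}\gamma)_a=O_P((q_aq_1)^{-1/2})$, we have $\|M\|=o_P(q_1^{-1/2})$. By \eqref{xi}, up to $o_P(q_1^{-1/2})$ the estimation error is
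\[
\y^{\circ\T}M\y^\circ-\tr(MV)+\sum_{a=1}^r\beta_a\Big(\frac{\chi^2_{D_{a-1}}}{D_{a-1}}-\frac{\|\zeta_a\|^2}{k_a}\Big).
\]
This is a centered quadratic form in independent standard normal variables, with operator norm $o_P(q_1^{-1/2})$. The covariance of its first term with $\|\zeta_a\|^2/k_a$ is $2\beta_a/k_a$. Its variance is therefore
\[
\gamma^\T J^{-1}\gamma-2\sum_a\beta_a^2\nu_a=v_n+o_P(1/q_1).
\]
The term $\y_0^\T M\y_0$ is uncorrelated with the rest and has variance at least $2\ve^2\|M\|_F^2$. This proves $v_n\asymp1/q_1$. Diagonalize the form and apply Lyapunov's theorem. The plug-in statement follows from the Lipschitz property in Lemma \ref{kern}. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{lam}.}
Proposition \ref{clt} gives the upper bound. For the lower bound, evaluate all deterministic quantities at $(\tau_1^0,\tau_2^0)$ and drop the superscript. The priors below concentrate at this point. By Lemma \ref{kern}, we may therefore use this fixed $v_n$ in the loss and ignore prior mass outside $\mathcal P_\delta$. Pass to a subsequence on which $r$ is constant and the bounded ratios $\nu_a/v_n$ and $k/N$ converge. Assume first that $N<\infty$.

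\emph{Step 1: removing $\Sigma$.} The triangular group is solvable, hence amenable. By Reiter's condition (see Bondar and Milnes, 1981), there are laws for $T$ along which the total variation distance between $RT$ and $T$ tends to zero, for each fixed $R$ in the group. If $m>N$, first pad $R$ with rows $(0,I)$ and $Q$ with zero columns.

Use these laws as priors for $T$, with $n$ fixed. By dominated convergence, $RT$ in $Z(C,C')=QRT$ may be replaced by a matrix independent of $(Q,\y,b,\sigma^2)$. The loss is bounded and does not involve $T$. It thus suffices to bound the Bayes risk of randomized estimators based on $(Q,\y)$.

\emph{Step 2: a family of priors.} Let $\psi=\bar J^{-1}\gamma/\sqrt{v_n^+}$, with $\psi_2=0$ if $r=1$. Then $\psi_a=O(q_a^{-1/2})$ for $a\le r$. For $s\in\R$, put $\vt=(1,\tau_1,\tau_2)+s\psi$ and $\sigma^2=\vt_0-\vt_1-\vt_2$. Call $\{j\le k\}$ block 1 and $\{k<j\le\bar m\}$ block 2. Let $\Pi_{s,0}$ be the prior \eqref{stick} with
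\[
c_j=\vt_2+\vt_1N/k\ \text{ on block 1},\qquad c_j=\vt_2D_1/k_2\ \text{ on block 2}.
\]
Within a block, $U_{j-1}=U_j(1-\xi_j^2/d_j)$ as long as $U_j\ge0$. By the product rule for beta variables, block $a$ uses a $\mathrm{Beta}(k_a/2,D_a/2)$ fraction of its initial $U_j$. This fraction has mean $k_a/D_{a-1}$ and squared coefficient of variation at most $2\nu_a$. Hence
\begin{equation}\label{blocks}
L_{k+1}=\vt_2+O_P(\sqrt{\nu_2}),\qquad L_1-L_{k+1}=\vt_1+O_P(\sqrt{\nu_1}+\sqrt{\nu_2}),
\end{equation}
and all $U_j$ are nonnegative with probability tending to one. On that event, induction gives
\[
d_lL_l=\sum_{j\ge l}\{c_j+U_j(\xi_j^2-1)\}.
\]
Linearizing $h_C^2=(L_1-L_{k+1})/(L_1+\sigma^2)$, we obtain
\begin{equation}\label{lin}
h_C^2-\tau_1=s\sqrt{v_n^+}+\sum_j\phi_jU_j(\xi_j^2-1)+o_P(\sqrt{v_n}),
\end{equation}
where $\phi_j=(1-\tau_1)/N$ on block 1 and $\phi_j=-p/D_1$ on block 2.

Call block $a$ \emph{active} if $\lim\nu_a/v_n>0$. If any block is active, then $q_1=n^2\nu_1\asymp n$, so block 1 is active. Every active block then has $k_a\asymp n$ and $D_a\asymp N$. In particular, block 2 can be active only if $r=2$. By \eqref{blocks}, inactive blocks may be dropped from \eqref{lin}.

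On an active block put
\[
\bar U_j=\frac{\tau_aD_{a-1}D_a}{k_a(N-j)}\asymp\frac Nn.
\]
The products of the factors $1-\xi_l^2/d_l$, divided by their means, form a martingale with variance $O(n/N^2)$. Doob's inequality gives $\max_j|U_j/\bar U_j-1|=o_P(1)$. Summing over active indices, define
\[
\Gamma=2\sum_j\phi_j^2\bar U_j^2,\qquad F_n=\Gamma^{-1/2}\sum_j\phi_j\bar U_j(\xi_j^2-1).
\]
On block $a$ we have $\sum_j(N-j)^{-2}\sim1/D_a-1/D_{a-1}$. Hence $\Gamma=v_n^+-v_n+o(v_n)$ by \eqref{vplus}. Lyapunov's theorem gives $F_n\to\N(0,1)$ in law. Replacing $U_j$ by $\bar U_j$ in \eqref{lin} changes the sum by a martingale with predictable variation $o_P(1/n)$. Therefore
\begin{equation}\label{target}
\tilde h:=\frac{h_C^2-\tau_1}{\sqrt{v_n}}=\sigma_Rs+\sigma_FF_n+o_P(1),\qquad\sigma_R^2-\sigma_F^2=1,
\end{equation}
where $\sigma_R^2=\lim v_n^+/v_n$ and $\sigma_F^2=\lim\Gamma/v_n$.

Let $\Pi_{s,t}$ be the prior obtained by adding $\eta_j=2t\phi_j\bar U_j^2/\sqrt\Gamma$ to each active $c_j$. If no block is active, set $\sigma_F=0$ and omit $t$ from what follows.

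\emph{Step 3: two likelihood expansions.} Given the later coordinates, the perturbation multiplies the variance of $b_j$ by $1+\epsilon_j$, where $\epsilon_j=\eta_j/U_j$ is uniformly $O_P(n^{-1/2})$. The active $\xi_j$ are uniformly sub-Gaussian, with densities proportional to $(1-x^2/d_j)^{(d_j-3)/2}$. With probability tending to one, the $j$th conditional log likelihood ratio is thus
\[
-\frac12\log(1+\epsilon_j)+\frac{\xi_j^2\epsilon_j}{2(1+\epsilon_j)}+O\big(|\epsilon_j|(1+\xi_j^4)/d_j\big).
\]
Summing gives, under $\Pi_{s,0}$,
\begin{equation}\label{lan1}
\log(d\Pi_{s,t}/d\Pi_{s,0})=tF_n-t^2/2+o_P(1).
\end{equation}
For fixed $s$, we regard $F_n$ as a function of $b$. By contiguity, \eqref{target} also holds under $\Pi_{s,t}$, and the perturbed $U_j$ are nonnegative with probability tending to one.

By Lemma \ref{mix}, the marginal law of $(Q,\y)$ is within $o(1)$ in total variation of the model
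\[
\y\mid Q\sim\N\big(0,\ I+\tau_1A_1+\tau_2A_2+sA_\psi+tE\big),\qquad A_\psi=\sum_a\psi_aA_a.
\]
Here $tE=[Q\diag(\eta_j)Q^\T]$, with $\eta_j=0$ for inactive $j$. We have $\|E\|=O_P(n^{-1/2})$, $\|A_\psi\|=O_P(q_1^{-1/2})$ and $\|A_\psi\|_F=O_P(1)$. For fixed $t$, the information in $s$ is therefore $\psi^\T J\psi+o_P(1)=1+o_P(1)$. When $r=1$ this uses $\|A_2\|_F\|A_\psi\|=o_P(1)$ to discard $\tau_2A_2$. Expanding the Gaussian likelihood, the log likelihood ratio of $s$ against $0$ is
\begin{equation}\label{lan2}
sS_n-s^2/2+o_P(1),
\end{equation}
where $S_n$ is a function of $(t,Q,\y)$ that is asymptotically $\N(0,1)$ at $s=0$.

\emph{Step 4: averaging.} Let $s,t$ be independent $\N(0,L^2)$, and put $\kappa=L^2/(1+L^2)$. The priors are well defined except on an event of vanishing probability.

By Le Cam's first lemma, the likelihood ratios in \eqref{lan1} and \eqref{lan2} are uniformly integrable. On sets where $F_n$, respectively $S_n$, is bounded, they are thus close in $L^1$ to the exponentials of their expansions. Contiguity controls the complements. Integrate over the Gaussian prior and complete the square. Up to $o(1)$ in total variation, this gives
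\[
t=\kappa F_n+\sqrt\kappa\,\zeta',\qquad s=\kappa S_n+\sqrt\kappa\,\zeta''.
\]
Here $\zeta'$ is standard normal and independent of $(s,b,Q,\y)$, because the law of the data given $(s,b)$ does not involve $t$. Likewise $\zeta''$ is standard normal and independent of $(t,Q,\y)$.

For any estimator put $\tilde\delta=(\check h-\tau_1)/\sqrt{v_n}$. By \eqref{target},
\[
\tilde\delta-\sigma_Rs-\sigma_Ft/\kappa=(\tilde\delta-\tilde h)-\sigma_F\zeta'/\sqrt\kappa+o_P(1).
\]
The left side also equals $Y_n-\sigma_R\sqrt\kappa\,\zeta''$, where $Y_n$ depends only on $(t,Q,\y)$ and the randomization. Put $\varsigma^2=\kappa\sigma_R^2-\sigma_F^2/\kappa$, which is positive for large $L$. Equate the characteristic functions of the two representations and divide by the Gaussian factor of $\zeta'$. The characteristic functions of $\tilde\delta-\tilde h$ and $Y_n+\varsigma\zeta$, with $\zeta$ independent of $Y_n$, then differ by $o(1)$ pointwise.

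The two laws therefore have asymptotically equal integrals against every continuous function vanishing at infinity, including $\ell(\infty)-\ell$. Anderson's inequality gives
\[
\liminf\E\,\ell(\tilde\delta-\tilde h)\ge\E\,\ell(\varsigma\zeta).
\]
Let $L\to\infty$, so that $\varsigma\to1$.

\emph{Step 5: known LD.} Let $Q_S$ and $X_S$ denote the phenotyped rows. With $\Sigma$ known, the data are equivalent to $(X_S,\y)$. For fixed $n,m$ and $N\to\infty$, the law of $\sqrt NQ_S$ converges in total variation to that of $X_S$ (Diaconis, Eaton and Lauritzen, 1992). Independently, $R/\sqrt N\to I$ in probability. Since $\y=Q_SRb+e$, the law of $(\sqrt NQ_S,\y)$ converges in total variation to that of $(X_S,\y)$, uniformly for $\|b\|\le2$ and $\sigma^2\ge\ve/2$. Apply the finite-$N$ bound with $N$ growing sufficiently fast. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{free}.}
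Take $\theta=(1,\tau_1^*,\dots,\tau_r^*)$ in the definitions of $V$ and $\Xi$. For large $n$, $r=2$ exactly when $k_2>0$, so $W_\theta$ has eigenvalues $\|P_aY\|^2/k_a$. We first show that, for each deterministic $\vt$ in a fixed compact part of $\Theta$,
\begin{equation}\label{goal}
|\Xi(V_\vt^{-1})|+\|\nabla_\vt\Xi(V_\vt^{-1})\|=O_P(\sqrt N).
\end{equation}

\emph{Step 1: a matrix process.} Write $W=W_\vt$, whose eigenvalues are of order one. Let $\lambda\asymp1$ solve $\tr\{W(W+\lambda I)^{-1}\}=n$, and put $\Delta=1/(n\lambda)$. Draw the sample one individual at a time. After $t$ draws, take the principal submatrix of $W^{-1}+(n-t)\Delta I$ on the undrawn indices, invert it, and pad with zeros. Call the result $M_t$. Its nonzero eigenvalues are of order one. If $G$ is $V_\vt^{-1}$ padded with zeros, then
\[
M_0=W-W(W+\lambda I)^{-1}W,\qquad M_n=W-WGW,\qquad\tr M_0=n\lambda.
\]
Put $\x=W^{-1}Y$ and $B_0=W^{-1}W_\theta W^{-1}$. Since $Y^\T(W+\lambda I)^{-1}Y=\tr\{(W+\lambda I)^{-1}W_\theta\}$,
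\begin{equation}\label{tele}
\Xi(V_\vt^{-1})=\tr\{(M_n-M_0)B_0\}-\x^\T(M_n-M_0)\x.
\end{equation}

We treat a partial derivative in $\vt$ at the same time. Replace every $\vt$-dependent scalar by the pair consisting of its value and derivative, and multiply pairs by the product rule. Let $|\cdot|$ be the Euclidean norm of a pair. All identities below remain valid, and $|xy|\lesssim|x||y|$. Both components of $M_t$ have bounded operator norm, and $|1/(M_t)_{ii}|$ is bounded for undrawn $i$.

Write $M=M_t$, let $i$ be the next index drawn, and put $\mathbf v=Me_i$, where $e_i$ is the $i$th coordinate vector. With $M'=M-\mathbf v\mathbf v^\T/M_{ii}$, we have $M_{t+1}=M'(I-\Delta M')^{-1}$. Thus
\begin{equation}\label{step}
M_{t+1}-M=-\mathbf v\mathbf v^\T/M_{ii}+\Delta M^2+\mathcal E,\qquad\|\mathcal E\|_F\lesssim N^{-1},\qquad\|\E_t\mathcal E\|\lesssim N^{-2},
\end{equation}
where $\E_t$ conditions on the first $t$ draws. Indeed, $\mathcal E$ is $\Delta(M'^2-M^2)$ plus a matrix of norm $O(N^{-2})$. The matrix $M'^2-M^2$ has bounded rank and norm, and its conditional mean has norm $O(1/N)$.

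Put $\mu_t=n\lambda/(N-t)$. For undrawn $j$, set $\delta_j=M_{jj}-\mu_t$ and $\eta_j=(\mu_t^{-1}-M_{jj}^{-1})/(N-t)$. Set both to zero for drawn $j$. Then
\begin{equation}\label{drift}
\E_t(M_{t+1}-M)=M\diag(\eta)M+\E_t\mathcal E,\qquad|\eta_j|\lesssim|\delta_j|/N.
\end{equation}

\emph{Step 2: moment bounds.} Let $\mathbf g=M\x$ and
\[
\mathsf a_t=\sum_{j\ne l}|M_{jl}|^4,\qquad\mathsf b_t=\sum_j|\delta_j|^2,\qquad\mathsf c_t=\sum_j|g_j|^4.
\]
The hypotheses give $\mathsf a_0+\mathsf b_0=O(1)$ and $\mathsf c_0=O(N)$. The matrix $B_{jl}=|M_{jl}|^21_{j\ne l}$ has bounded row sums, so $\|B\|\lesssim1$, while $\|B\|_F^2=\mathsf a_t$. We use the inequality
\[
|x+y|^4\le|x|^4+4|x|^2\langle x,y\rangle+O(|x|^2|y|^2+|y|^4).
\]

Consider $\mathsf a_t$. The entrywise $\ell^4$ norm is at most the Schatten 4-norm, and $\|\delta\|_4^4\lesssim\mathsf b_t$. By \eqref{drift}, the linear terms therefore contribute $O(\mathsf a_t^{3/4}(\mathsf b_t^{1/4}+1)/N)$. The rank-one term in \eqref{step} contributes $O((\tr B^3+\mathsf a_t)/N)=O(\mathsf a_t/N)$ to the quadratic terms and $O(\mathsf a_t/N)$ to the quartic terms. The remaining terms in \eqref{step} have entries $O(1/N)$ and contribute $O(1/N)$.

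Consider $\mathsf b_t$. For undrawn $j\ne i$, the increment of $\delta_j$ is
\[
-1_{j\ne i}M_{ji}^2/M_{ii}+\Delta(M^2)_{jj}+\mathcal E_{jj}-(\mu_{t+1}-\mu_t).
\]
Using this formula also for $j=i$ can only increase $\mathsf b_{t+1}$. Since $\mu_{t+1}-\mu_t=\Delta\mu_t^2+O(N^{-2})$, its conditional mean is
\[
\sum_{l\ne j}M_{jl}^2\eta_l+\Delta(M_{jj}^2-\mu_t^2)+O(N^{-2}).
\]
These means form a vector of norm $O((\sqrt{\mathsf b_t}+1)/N)$. The expected squared norm of the increment is $O((\mathsf a_t+1)/N)$. Combining the two calculations,
\[
\E_t(1+\mathsf a_{t+1}+\mathsf b_{t+1})\le(1+O(1/N))(1+\mathsf a_t+\mathsf b_t).
\]
The maximal inequality for nonnegative supermartingales gives $\max_t\mathsf b_t=O_P(1)$.

Stop the process when $\mathsf b_t$ first exceeds a large constant. Before that time, \eqref{drift} shows that the mean increment of $\mathbf g$ has Euclidean norm $O((\mathsf c_t^{1/4}+1)/N)$. The rank-one term contributes to the quadratic and quartic terms at most a constant times
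\[
N^{-1}\sum_{i,j}\big(|g_j|^2|M_{ji}|^2|g_i|^2+|M_{ji}|^4|g_i|^4\big)\lesssim\mathsf c_t/N.
\]
The rest of the increment has norm $O(N^{-1/2})$. Hence $\E_t(1+\mathsf c_{t+1})\le(1+O(1/N))(1+\mathsf c_t)$, and the stopped process has $\E\mathsf c_t=O(N)$.

Before stopping, the increment of $\x^\T M_t\x$ has conditional mean $O((\sqrt{\mathsf c_t}+1)/N)$ and conditional second moment $O(1+\mathsf c_t/N)$. The increment of $\tr(M_tB_0)$ is bounded and has conditional mean $O(N^{-1/2})$. Summing the drifts and the martingale parts in \eqref{tele} proves \eqref{goal}.

\emph{Step 3: the estimator.} Since $\|\y\|^2/n\to1$ in probability, $\log\hat\vt_0=O_P(1)$. For $\Lambda$ in the span of the $P_a$,
\[
\E\|[\Lambda]\|_F^2\ge\frac{n(n-1)}{N(N-1)}\|\Lambda\|_F^2.
\]
Exchanging one sampled individual changes $\tr(A_aA_b)$ by $O(1)$, so these traces fluctuate by $O_P(\sqrt N)$. The braces in \eqref{basic} are thus at least $cN\|\vt-\theta\|^2$ with probability tending to one.

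On compact sets, $\Xi(V_\vt^{-1})/N$ has uniformly bounded derivatives up to order three. By \eqref{goal} it tends to zero uniformly, which proves consistency. By interpolation its Hessian also tends to zero near $\theta$. Now \eqref{basic} and \eqref{goal} at $\theta$ give
\[
cN\|\hat\vt-\theta\|^2\le O_P(\sqrt N)\|\hat\vt-\theta\|+o_P(N)\|\hat\vt-\theta\|^2,
\]
and the result follows. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{iid}.}
Give all $N$ individuals phenotypes $Y$ from the model. After a random relabeling, the phenotyped set is uniform given $(Z,Y)$. Condition (i) bounds the fourth moments of $a^\T\x_i$ for unit vectors $a$.

Let $P$ be $P_1$ or $P_1+P_2$. Then $Y$ is a vector in the range of $P$ plus an i.i.d.\ centered residual independent of $P$. Both have entries with bounded fourth moments. Moment calculations conditional on $P$ give $\|PY\|_4^4=O_P(N)$ and $\tau_a^*=\tau_a+O_P(N^{-1/2})$, provided $Z$ has full rank. It remains to verify this and $\Psi=O_P(1)$.

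Let $\x_i$ now be the whitened covariates defining $P$, which satisfy (i). Put $S=\sum_i\x_i\x_i^\T$, and let subscripts on $S$ indicate omitted terms. We use a theorem of Chafa\"i and Tikhomirov (2018) for centered isotropic vectors. Suppose the squared one-dimensional marginals are uniformly integrable, and $\Pr\{\|\Pi\x\|^2\ge(1+o(1))j\}\to0$ uniformly over projections $\Pi$ of rank $j\to\infty$, for some $o(1)$ sequence. If the ratio of dimension to sample size tends to $\varrho\in(0,1)$, then the least sample covariance eigenvalue tends to $(1-\sqrt\varrho)^2$ in probability.

Condition (i) and Chebyshev's inequality imply these hypotheses. Split the cohort into a large fixed number of nearly equal groups, and apply the theorem after deleting any two groups. With probability tending to one, $S_{ij}\succeq cNI$ for all $i,j$. In particular, $Z$ has full rank.

For $i\ne j$, the Woodbury identity gives $|P_{ij}|\le|\x_i^\T S_{ij}^{-1}\x_j|$. On $\{S_{ij}\succeq cNI\}$ this has fourth moment $O(N^{-2})$. Also $P_{ii}=t_i/(1+t_i)$, where $t_i=\x_i^\T S_i^{-1}\x_i$. On $\{S_i\succeq cNI\}$, the difference $t_i-\tr S_i^{-1}$ has second moment $O(1/N)$, and $\tr S_i^{-1}-\tr S^{-1}=O(1/N)$. The squared deviations of the $P_{ii}$ from one common value therefore sum to $O_P(1)$. Centering at their average only reduces this sum. Hence $\Psi=O_P(1)$, and Proposition \ref{free} applies conditionally. \hfill$\Box$

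\section*{References}
{\small\parindent0pt\parskip2pt

Bondar, J. V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57.

Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82.

Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170.

Chen, H. Y. (2022). Statistical inference on explained variation in high-dimensional linear model with dense effects. arXiv:2201.08723.

Chen, H. Y., Li, H., Argos, M., Persky, V. W. and Turyk, M. E. (2022). Statistical methods for assessing the explained variation of a health outcome by a mixture of exposures. \emph{Int. J. Environ. Res. Public Health} 19.

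Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J. (2025). Randomly pivoted Cholesky. \emph{Comm. Pure Appl. Math.} 78.

Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. \emph{Scand. J. Statist.} 19.

Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. \emph{Proc. Mach. Learn. Res.} 51.

Giri, N. and Kiefer, J. (1964). Minimax character of the $R^2$-test in the simplest case. \emph{Ann. Math. Statist.} 35.

Hou, K. et al.\ (2019). Accurate estimation of SNP-heritability from biobank-scale data irrespective of genetic architecture. \emph{Nat. Genet.} 51.

Hu, X. (2025). \emph{Variance Components Estimation under High-dimensional Linear Models}. Ph.D. thesis, University of California, Davis.

Hu, X. and Li, X. (2022). Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400.

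Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.

Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.

Livne, I., Azriel, D. and Goldberg, Y. (2022). Improved estimators for semi-supervised high-dimensional regression model. \emph{Electron. J. Stat.} 16.

Ma, R. and Dicker, L. H. (2019). The Mahalanobis kernel for heritability estimation in genome-wide association studies: Fixed-effects and random-effects methods. arXiv:1901.02936.

Pastur, L. and Shcherbina, M. (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. AMS.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.

Wang, J. and Lin, X. (2026). Heritability estimation using genetic similarity representation. arXiv:2609.06392.

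Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}. North-Holland.

Zheng, S., Jiang, D., Bai, Z. and He, X. (2014). Inference on multiple correlation coefficients with moderately high dimensional data. \emph{Biometrika} 101.
\par}

\end{document}
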